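# How Well Can Hyperplanes Cluster? Optimal Guarantees for Minimum Density Separators

Claude

*Autonomous unpublished manuscript*

## Abstract

Many clustering methods for high dimensional data cut the sample recursively with hyperplanes that pass through regions of low density. We determine how much accuracy this restriction costs. Consider $k$ clusters of unit scale in $\mathbb R^d$ with means at least $\Delta$ apart, and let $r=\min\{d,\log k\}$. We show that a *minimum density tree* with $k$ leaves, fitted to enough unlabelled data, misclassifies a fraction $O\big(r\Delta^{-2}\sqrt{\log(\Delta^2/r)}\big)$ of the population. We also show that no tree of hyperplanes with $k$ leaves does better in the worst case. Over a wide range of $\Delta$ the two bounds match up to a constant in terms of $d$, and up to a factor $\log\Delta$ in terms of $k$. Hyperplanes therefore succeed at the same order of separation, $\sqrt{\log k}$, as unrestricted classifiers, but their error decays polynomially rather than exponentially. One good split is harder to obtain than a good complete clustering. It requires separation $(\log k)^{3/4}$, up to a power of $\log\log k$, and a normalised minimum density hyperplane attains this threshold.

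## 1. Introduction

This paper addresses a basic question about divisive clustering: *If the clusters in a distribution are well separated, how accurately can they be recovered by cutting the space with hyperplanes?*

Hyperplanes are attractive because their quality can be judged from one-dimensional projections. They underlie principal direction partitioning (Boley, 1998; Tasoulis et al., 2010) and linear maximum margin clustering (Xu et al., 2004). Ben-David et al. (2009) proposed the integral of the density along a hyperplane as a criterion. Pavlidis, Hofmeyr and Tasoulis (2016) developed it into the *minimum density hyperplane* (MDH), and assessed a split by its *success ratio*, which is high when some clusters are separated from the rest and few are divided. These approaches presuppose that such a split exists. With many clusters this is not evident, because a hyperplane that passes between two clusters may run through others.

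The general guarantees of which we are aware need separation that is polynomial in the number of clusters, $k$. This is the case for the recursive method of Brubaker and Vempala (2008). It is also the case for the axis-parallel trees of Moshkovitz et al. (2020), as analysed on mixtures by Fleissner et al. (2026). Without the restriction to hyperplanes, separation of order $\sqrt{\log k}$ suffices to learn a spherical Gaussian mixture (Regev and Vijayaraghavan, 2017). Li and Liu (2022) come close to this in polynomial time. They use hyperplane splits as a preliminary step, to divide mixtures in which some means are very far apart.

Less is known about the limits of hyperplanes. Daniely et al. (2012) show that trees of halfspaces are strictly weaker than multiclass linear predictors, and use VC theory to bound the error of trees with randomly assigned labels. Khanna et al. (2026) study how to compete with the best halfspace tree in nearest neighbour search. Liehr (2026) shows that halfspaces solve Cheeger's problem for two Gaussian components. In geometry, Pach and Tardos (2000) ask how many disjoint convex sets in the plane survive recursive straight cuts. None of these works determines the error of the best tree on a separated mixture.

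We determine this error. Define

$$\mathcal E(r,\Delta)=\frac{r}{\Delta^2}\sqrt{\log\frac{\Delta^2}{r}},\qquad r=\min\{d,\log k\}.$$

A tree with $k$ leaves that minimises a penalised density has error $O(\mathcal E(r,\Delta))$, plus a sampling term of order $kd\log n/n$ (Theorem 5). Conversely, there are Gaussian mixtures on which every tree with $k$ leaves has error $\Omega(\mathcal E(d,\Delta))$ (Theorem 8). The lower bound applies to every divisive method that splits by hyperplanes, whatever its criterion, even if it is given the true distribution. For a single hyperplane the critical separation is $(\log k)^{3/4}$, up to a power of $\log\log k$ (Theorems 6 and 10).

The first stage of our tree construction uses established ideas: region growing with truncated exponential thresholds (Leighton and Rao, 1999; Bartal, 1996), and the carving of spherical caps (Andoni and Razenshteyn, 2015). The new ingredients of the tree bounds are a second stage, which removes clusters one at a time with margins that do not grow with $k$, and a counting argument which shows that this combination is optimal.

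Section 2 formulates the problem. Section 3 constructs low density separators, and Section 4 shows that they can be estimated. Section 5 gives the lower bounds, whose longer proofs are in the appendices. Section 6 concludes.

## 2. Problem Formulation

Throughout, $C$ and $c$ are positive absolute constants whose values may change. We write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and $\mathbb B(x,\rho)$ for a closed ball.

A *$\Delta$-separated mixture* is a distribution $P=\frac1k\sum_{j=1}^kP_j$ on $\mathbb R^d$, with $k\ge2$, that has two properties. Each cluster $P_j$ is the image of a standard Gaussian measure under a 1-Lipschitz map, and the means $\mu_j$ are pairwise at least $\Delta$ apart. This allows any Gaussian clusters with covariance at most the identity, as well as skewed and curved clusters. Gaussian concentration and isoperimetry (Ledoux, 2001) give, for $u\neq0$, $t\ge0$ and Borel sets $A$,

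$$P_j\{u\cdot(x-\mu_j)\ge t\}\le e^{-t^2/(2\|u\|^2)},\tag{1}$$

$$P_j\{x\notin A:\operatorname{dist}(x,A)\le1\}\ge c\min\{P_j(A),1-P_j(A)\}.\tag{2}$$

We observe an unlabelled i.i.d. sample $X_1,\dots,X_n$ from $P$, with $n\ge2$ and empirical measure $P_n$.

### 2.1 Complete Clustering

A *tree* $T$ is a finite binary tree with a hyperplane $H_t=\{x:v_t\cdot x=b_t\}$, $\|v_t\|=1$, at each internal node $t$. A point moves right at $t$ if $v_t\cdot x\ge b_t$, and left otherwise. The points that visit a node form its *cell*, which is convex. We identify leaves with their cells.

The *error*, $\operatorname{err}(T)$, is the probability of misclassification under the best labelling of the leaves by clusters. We write $\operatorname{margin}_T(x)$ for the distance from $x$ to the nearest hyperplane on its own path. The *density on the tree* is

$$\hat I(T)=\frac1n\sum_{i=1}^n\varphi\big(\operatorname{margin}_T(X_i)\big).$$

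For a tree with one split $H$ this is the kernel estimate $\hat I(H)$ of Pavlidis et al. (2016), with bandwidth equal to the cluster scale. To exclude trees that avoid the data we add a penalty on small leaves,

$$f_n(T)=\hat I(T)+\sum_{\text{leaves }A}\max\Big\{0,\frac1{2k}-P_n(A)\Big\}.$$

A *minimum density tree* $\hat T$ minimises $f_n$, to within $1/n$, over trees with $k$ leaves.

### 2.2 Binary Partitions

Given a hyperplane $H$, assign each cluster to the side that holds the majority of its mass. Let $\mathrm E(H)$ be the total mass that is not on the side of its cluster. Each side holds some mass from the clusters assigned to it, and we let $\mathrm S(H)$ be the smaller of these two masses. Following Pavlidis et al. (2016), the *success ratio* is

$$\mathrm{SR}(H)=\frac{\mathrm S(H)}{\mathrm S(H)+\mathrm E(H)},$$

with $\mathrm{SR}(H)=0$ if $\mathrm S(H)=0$. Note that $2\mathrm S(H)+\mathrm E(H)\le1$.

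The original MDH is confined to $\alpha$ standard deviations from the projected mean. A fixed $\alpha$ is too restrictive when $k$ is large. For example, take the clusters $N(\Delta e_j/\sqrt2,I)$ in $\mathbb R^k$, with $\Delta\le\sqrt k$. In any direction the projected means have variance at most $1/2$. By Chebyshev's inequality, every hyperplane that satisfies the constraint has $\mathrm E(H)\ge\Phi(-1-2\alpha)/2$.

We therefore normalise the density instead. Let $\hat p(H)$ be the empirical mass of the smaller side. A *normalised MDH* $\hat H$ minimises $\hat I(H)/\hat p(H)$, to within a factor of two, subject to $\hat p(H)\ge1/(2k)$.

## 3. Existence of Low Density Separators

In this section the means are treated as known. Let $\psi_j(H,x)=1$ if $H$ separates $x$ from $\mu_j$, and let $\psi_j(H,x)=e^{-\operatorname{dist}(x,H)^2/2}$ otherwise. Write $\kappa(a)=e^{-a^2/8}$. Applying (1) with $t=\operatorname{dist}(\mu_j,H)/2$ gives

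$$\int\psi_j(H,x)\,dP_j(x)\le2\kappa\big(\operatorname{dist}(\mu_j,H)\big).\tag{3}$$

For a tree, define

$$\Psi(T)=\frac1k\sum_j\int\max_{H\text{ on the path of }\mu_j}\psi_j(H,x)\,dP_j(x).$$

This quantity bounds both $\mathbb E\hat I(T)$ and the probability that a point is not in the same leaf as its mean.

The following lemma is a form of region growing. It charges the means near a hyperplane to the means that the hyperplane cuts off.

**Lemma 1.** *Let $J$ be an interval of length $\ell$, let $w\ge1$, and suppose $\lambda=\log(w+1)/\ell\le1/2$. If $b$ has density proportional to $e^{\lambda b}$ on $J$, then for every $a\in\mathbb R$,*

$$\mathbb E\,\kappa(a-b)\le30\lambda\big(\Pr(b\le a)+1/w\big).$$

**Proof.** The function $G(a)=\Pr(b\le a)+1/w$ equals $e^{\lambda(a-\min J)}/w$ on $J$, and is constant on either side of $J$. Hence the density of $b$ at $a+t$ is at most $\lambda G(a+t)\le\lambda e^{\lambda|t|}G(a)$. Since $\kappa(t)\le e^{2-|t|}$, integration over $t$ gives the bound $4e^2\lambda G(a)$. ∎

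### 3.1 Trees

**Proposition 2.** *If $\Delta^2\ge Cr$, then every $\Delta$-separated mixture admits a tree with $k$ leaves, each containing one mean, such that $\Psi(T)\le C\mathcal E(r,\Delta)$.*

**Proof.** Set $m=\sqrt{2\log(\Delta^2/r)}$ and $R_\star=\Delta^2/(16m)$. For $C$ large, $R_\star\ge24r$. We build a random tree in two stages.

*Carving.* Suppose that the means in the current cell lie in a ball of radius $R>R_\star$, and place the origin at its centre. Let $U$ be a maximal $1/4$-separated subset of the directions $y/\|y\|$ of the means with $\|y\|>3R/4$. Every such mean has $u\cdot y\ge R/2$ for some $u\in U$. Also $|U|\le\min\{k,9^d\}$, so $\log(|U|+1)\le3r$.

For each $u\in U$ in turn, cut off $\{x:u\cdot x\ge b_u\}$ from what remains of the cell. The $b_u$ are drawn independently as in Lemma 1, with $J=[R/4,R/2]$ and $w=|U|$, so that $\lambda\le12r/R\le1/2$. The means cut off by $u$ lie in $\mathbb B(Ru/4,\sqrt{15}R/4)$, and those left at the end lie in $\mathbb B(0,3R/4)$. We repeat the procedure in every resulting cell with radius $\sqrt{15}R/4$, until the radius is at most $R_\star$.

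Fix a mean $y$. In one round, the expected sum of $\kappa(\operatorname{dist}(y,H))$ along its path is at most

$$\sum_{u\in U}\Pr(y\text{ reaches the cut }u)\cdot30\lambda\Big(\Pr(b_u\le u\cdot y)+\frac1{|U|}\Big)\le60\lambda,$$

because $y$ is cut off at most once. The radii decrease geometrically. By (3), all the rounds together contribute at most $Cr/R_\star\le Crm/\Delta^2$ to $\mathbb E\Psi(T)$.

*Peeling.* Now suppose that the means in the cell lie in $\mathbb B(0,R_\star)$. List them in order of decreasing norm. For each mean $x$ except the last, cut off

$$\{z:x\cdot z\ge\|x\|^2-\Delta^2/4\}.$$

If $y$ comes after $x$, then

$$\|x\|^2-x\cdot y\ge\tfrac12\|x-y\|^2\ge\tfrac12\Delta^2,\tag{4}$$

so this cut removes no mean other than $x$.

Let $X=y+\xi$ be drawn from the cluster with mean $y$, and consider the event

$$|y\cdot\xi|\le\Delta^2/16,\qquad(x-y)\cdot\xi\le\|x-y\|^2/8\quad\text{for all means }x\ne y.\tag{5}$$

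On this event, (4) gives for every earlier mean $x$,

$$x\cdot X=x\cdot y+y\cdot\xi+(x-y)\cdot\xi\le\|x\|^2-\Delta^2/4-\Delta^2/16.$$

Moreover $y\cdot X\ge\|y\|^2-\Delta^2/16$. Thus $X$ is on the correct side of every peeling hyperplane on the path of $y$, at distance at least $\Delta^2/(16R_\star)=m$. The single condition on $y\cdot\xi$ serves for all these hyperplanes, which is why $m$ need not grow with $k$.

By (1), the event (5) fails with probability at most

$$2e^{-m^2/2}+\sum_{x\ne y}e^{-\|x-y\|^2/128}.$$

The sum is at most $Ce^{-\Delta^2/256}$. If $r=\log k$ this holds because it has fewer than $k$ terms. If $r=d$ it holds because at most $(2i+3)^d$ means lie within $(i+1)\Delta$ of $y$. Since $e^{-m^2/2}=r/\Delta^2$, peeling contributes at most $Cr/\Delta^2$ to $\Psi(T)$.

Finally, delete every cut that has no mean of its cell on one side. This leaves exactly $k$ leaves and does not increase $\Psi$. Some realisation of the tree satisfies the stated bound. ∎

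### 3.2 Single Hyperplanes

**Proposition 3.** *Let $0<\delta<1$ and $\Delta\ge C\delta^{-1/2}\log^{3/4}(k/\delta)$. Then there is a hyperplane $H$ that separates $j$ means from the others, where $1\le j\le k/2$, and satisfies $\sum_i\kappa(\operatorname{dist}(\mu_i,H))\le\delta j$.*

**Proof.** Let $R=120\log(k+1)/\delta$. Suppose first that two means are at least $R$ apart, and project onto the line through them. Let $a_\star$ be a median of the projected means. Orient the line so that the largest projection is at least $a_\star+R/2$.

Draw $b$ as in Lemma 1, with $J=[a_\star,a_\star+R/2]$ and $w=k$. The number $j$ of projections above $b$ almost surely lies in $[1,k/2]$. Hence

$$\mathbb E\sum_i\kappa(\operatorname{dist}(\mu_i,H))\le30\lambda(\mathbb Ej+1)\le60\lambda\,\mathbb Ej=\delta\,\mathbb Ej,$$

and some value of $b$ has the required property.

Otherwise place the origin at one of the means, and let $x$ be a mean of largest norm, so that $\|x\|<R$. By (4), the hyperplane $x\cdot z=\|x\|^2-\Delta^2/4$ cuts off $x$ alone, and is at distance at least $\Delta^2/(4R)$ from every mean. The assumption on $\Delta$ gives $k\kappa(\Delta^2/(4R))\le\delta$. ∎

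## 4. Estimation of Minimum Density Separators

We now show that minimising the density recovers the clusters from unlabelled data. We use the relative Vapnik–Chervonenkis inequality (Boucheron et al., 2005, Theorem 5.1). If a class of sets picks out at most $e^V$ subsets of any $2n$ points, then with probability at least $1-\gamma$, every $A$ in the class satisfies

$$|P_n(A)-P(A)|\le C\big(\sqrt{P(A)\,\omega}+\omega\big),\qquad\omega=\frac{V+\log(2/\gamma)}n.\tag{6}$$

The extent to which a tree divides clusters is measured by

$$\beta(T)=\frac1k\sum_j\Big(1-\max_{\text{leaves }A}P_j(A)\Big).$$

For a single split, $\beta$ coincides with $\mathrm E$.

**Lemma 4.** *Let $\zeta=CLd\log n/n$. With probability at least $1-1/(2n)$, every tree $T$ with at most $L$ leaves satisfies $\beta(T)\le C(\hat I(T)+\zeta)$, and every union $A$ of its leaves satisfies $P_n(A)\le2P(A)+\zeta$.*

**Proof.** Unions of leaves, and the sets $\{\operatorname{margin}_T\le1\}$, are each obtained from at most $3L$ halfspaces through one of at most $C^L$ Boolean formulae. So (6) applies with $V\le CLd\log n$. This gives the second claim, and also

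$$P(\operatorname{margin}_T\le1)\le2P_n(\operatorname{margin}_T\le1)+\zeta\le2\hat I(T)/\varphi(1)+\zeta.$$

Fix $j$, and let $p$ be the largest $P_j$-mass of a leaf. Some union $A$ of leaves has $\min\{P_j(A),1-P_j(A)\}\ge(1-p)/3$. Indeed, take the heaviest leaf if $p\ge1/3$, and otherwise add leaves until their mass first reaches $1/3$.

A point outside $A$ and within distance 1 of $A$ has margin at most 1. Hence (2) gives $1-p\le CP_j(\operatorname{margin}_T\le1)$. Averaging over $j$ completes the proof. ∎

**Theorem 5.** *For every $\Delta$-separated mixture with $\Delta^2\ge Cr$, a minimum density tree satisfies*

$$\mathbb E\operatorname{err}(\hat T)\le C\Big(\mathcal E(r,\Delta)+\frac{kd\log n}n\Big).$$

**Proof.** Let $T_0$ be the tree of Proposition 2, and let $n_j$ be the number of observations from cluster $j$. The penalty of $T_0$ is at most the fraction of observations that are not in the leaf of their mean, plus $\sum_j\max\{0,1/(2k)-n_j/n\}$. By Chernoff's bound the last sum has expectation at most $\frac12e^{-n/(8k)}\le4k/n$. Therefore

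$$\mathbb Ef_n(\hat T)\le2\Psi(T_0)+5k/n.$$

Now work on the event of Lemma 4 with $L=k$, and write $\beta=\beta(\hat T)$. Call the heaviest leaf for $P_j$ the *home* of cluster $j$. Suppose that $u$ leaves are home to no cluster, and let $A$ be their union. Then $P(A)\le\beta$, so

$$f_n(\hat T)\ge\frac u{2k}-P_n(A)\ge\frac u{2k}-2\beta-\zeta.$$

Label each of the other $k-u$ leaves by one cluster whose home it is. This gives

$$\operatorname{err}(\hat T)\le\beta+u/k\le C\big(f_n(\hat T)+\zeta\big).$$

The result follows on taking expectations. ∎

Given enough data, the error thus tends to zero whenever $\Delta/\sqrt{\log k}\to\infty$, in any dimension. No classifier works at a smaller order of separation. For the clusters $N(\Delta e_j/\sqrt2,I)$ with $\Delta\le\sqrt{\log k}$, even the Bayes error tends to one, since the maximum of $k$ standard normal variables is asymptotic to $\sqrt{2\log k}$.

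**Theorem 6.** *Let $0<\delta<1$, $\Delta\ge C\delta^{-1/2}\log^{3/4}(k/\delta)$ and $n/\log n\ge Ckd/\delta$. For every $\Delta$-separated mixture, a normalised MDH has $\mathrm{SR}(\hat H)\ge1-\delta$ with probability at least $1-1/n$.*

**Proof.** Apply Proposition 3 with $\delta'=c\delta$ to obtain $H_0$ and $j$. By (3), $\mathbb E\hat I(H_0)\le2\delta'j/k$, and each side of $H_0$ has probability at least $(1-2\delta')j/k$. Chernoff's bound shows that, with probability at least $1-1/(2n)$,

$$\hat I(H_0)\le3\delta'j/k,\qquad\hat p(H_0)\ge j/(2k).$$

Then $H_0$ is feasible, and so $\hat I(\hat H)\le12\delta'\hat p$, where $\hat p=\hat p(\hat H)\ge1/(2k)$.

Apply Lemma 4 with $L=2$, noting that $\zeta\le\delta'\hat p$. It shows that $\mathrm E(\hat H)\le C\delta'\hat p$, and that each side of $\hat H$ has probability at least $\hat p/4$. Hence $\mathrm S(\hat H)\ge\hat p/4-\mathrm E(\hat H)$, which gives the result when $c$ is small. ∎

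## 5. Limits of Hyperplane Separators

All the mixtures in this section have Gaussian clusters with identity covariance.

### 5.1 Trees

The main result of this subsection is Theorem 8, which matches Theorem 5. It rests on a geometric statement that applies to trees of any size. Given a tree with labelled leaves, call a point $y$ *$a$-safe* if the leaf that contains $y$ has the label $y$, and $\operatorname{margin}_T(y)>a$.

**Proposition 7.** *Suppose $C\sqrt d\le\Delta\le2^d$, and let $s=\Delta/\sqrt d$. There is a nonempty $\Delta$-separated set $M\subset\mathbb R^d$, with $|M|\le\Delta^{Cd}$, that has the following property. For every labelled tree and all $1\le a\le m\le s$, at least one of these statements holds:*

*(i) at least $c(m/s)|M|$ points of $M$ are not $4m$-safe;*

*(ii) at least $c(am/s^2)|M|$ points of $M$ have margin at most $a$.*

The proof is in Appendix A. The set $M$ is random, but a tree has enough parameters to adapt to every point of it, so uniform convergence over trees is not available. We instead use the following observation.

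A point that is peeled off with margin $m$ must already have lost noticeably more than half of its neighbours. Peeling cannot account for this loss on average, because of two neighbours only one can go first. Many pairs of neighbours must therefore be separated by cuts through the bulk of the data, and such cuts cannot avoid the points of $M$.

**Theorem 8.** *Suppose $C\sqrt d\le\Delta\le2^d$ and $k\ge\Delta^{Cd}$. There is a $\Delta$-separated mixture of $k$ Gaussian clusters in $\mathbb R^d$ for which:*

*(a) every tree with at most $k$ leaves has error at least $c\,\mathcal E(d,\Delta)$;*

*(b) every tree with error $\varepsilon\le(d/\Delta^2)^3$ has at least $k\big(1+c\min\{1,d\log(1/\varepsilon)/\Delta^2\}\big)$ leaves.*

**Proof.** As means, take $\lfloor k/|M|\rfloor$ distant translates of $M$, together with enough distant single points to make $k$ in all. At least $k/2$ of the means belong to the translates.

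Consider a labelled tree with $L$ leaves and error $\varepsilon$. At most $\varepsilon k$ clusters have no leaf, and so at most $(L-k)_++\varepsilon k$ clusters have several. Suppose a cluster has at most one leaf and its mean is not $a$-safe. Then it is misclassified with probability at least $\Phi(-a)$, because its leaf, if any, lies on one side of each hyperplane on the path to it. Hence

$$\#\{\text{means that are not }a\text{-safe}\}\le(L-k)_++\frac{2\varepsilon k}{\Phi(-a)}.\tag{7}$$

For (a), use Proposition 7 with $a=1$ and $m=\sqrt{\log s}/8$. Since $s$ is large, $m\ge1$ and $\Phi(-4m)\ge s^{-1/2}$. One of the two alternatives holds in at least half of the translates. If it is (i), then (7) gives $\varepsilon\ge cms^{-3/2}$. If it is (ii), then (7) gives $\varepsilon\ge cm/s^2$. In both cases $\varepsilon\ge c\,\mathcal E(d,\Delta)$.

For (b), take $a=m=\min\{s,\sqrt{\log(1/\varepsilon)}/8\}$, so that $\Phi(-4m)\ge\sqrt\varepsilon$. Under either alternative, a fraction $cm^2/s^2$ of each translate is not $4m$-safe. Thus (7) gives $(L-k)_+/k+2\sqrt\varepsilon\ge cm^2/s^2$. The result follows because $\sqrt\varepsilon\le s^{-3}$. ∎

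**Corollary 9.** *Consider the worst case, over $\Delta$-separated mixtures of $k$ clusters, of the error of the best tree with $k$ leaves.*

*(a) In $\mathbb R^d$, if $C\sqrt d\le\Delta\le2^d$ and $k\ge\Delta^{Cd}$, it is of exact order*

$$\frac d{\Delta^2}\sqrt{\log\frac{\Delta^2}d}.$$

*(b) Over all dimensions, if $C\sqrt{\log k}\le\Delta\le e^{c\sqrt{\log k}}$, it lies between $c\,\mathcal E(\log k,\Delta)/\log\Delta$ and $C\mathcal E(\log k,\Delta)$.*

**Proof.** Combine Proposition 2 with Theorem 8. For the lower bound in (b), take $d=\lfloor\log k/(C\log\Delta)\rfloor$. ∎

By comparison, the nearest mean rule has error at most $Ce^{-\Delta^2/256}$ on all these mixtures, since it is correct on the event (5).

### 5.2 Single Hyperplanes

The exponent $3/4$ in Theorem 6 is also optimal. The proof is in Appendix B.

**Theorem 10.** *There are $\Delta$-separated Gaussian mixtures, with $k$ arbitrarily large and*

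$$\Delta\ge c\Big(\frac{\log k}{\log\log k}\Big)^{3/4},$$

*on which every hyperplane has $\mathrm{SR}(H)\le1/2$.*

On these mixtures every possible first split has $\mathrm E(H)\ge\mathrm S(H)$. Yet by Theorem 5 a minimum density tree, given enough data, has error at most $(\log k)^{-1/2+o(1)}$. The peeling stage shows how this can happen. A cluster may be damaged by many cuts, but these cuts remove nearly the same points from it, so the loss is incurred only once.

## 6. Conclusions

We determined the worst-case error of clustering by hyperplanes, and showed that minimising a density criterion attains it. Trees of hyperplanes need no more separation, in order of magnitude, than the Bayes classifier. Their cost is an error that decays essentially as $\Delta^{-2}$. A single good split needs strictly more separation than a good tree, so the quality of a divisive clustering cannot always be judged one split at a time.

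Our guarantees concern approximate global minimisers, with equal cluster weights and a known bound on the cluster scale. We do not claim that these minimisers can be computed in polynomial time. It remains open whether a greedy procedure attains the rate of Theorem 5, and whether the factor $\log\Delta$ in Corollary 9(b) and the factor $\log\log k$ in Theorem 10 can be removed.

## Appendix A. Proof of Proposition 7

We use two further published results.

- **Nets** (Haussler and Welzl, 1987). For $0<\epsilon<1$, every finite $Y\subset\mathbb R^d$ has a subset of size at most $Cd\epsilon^{-1}\log(2/\epsilon)$ that meets every halfspace containing more than $\epsilon|Y|$ points of $Y$.
- **Definable classes** (Goldberg and Jerrum, 1995, Section 2). Suppose a parametrised family of sets is defined by an existential formula over the reals, with at most $q$ variables (including parameters) and at most $q$ polynomial relations of degree at most two. Then its VC dimension is at most $q^C$.

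### A.1 The Point Set

Let $C_1$ be a large absolute constant, and set

$$\rho=C_1\Delta,\quad\sigma=\rho/\sqrt d=C_1s,\quad D=(C_1/16)^d,\quad\eta=s^{-3},\quad\theta=1000^{-d}.$$

The constant in the hypothesis is chosen after $C_1$. We may therefore assume that $s$ and $d$ are large compared with $C_1$. Note that $\eta\ge8^{-d}$ and $\sigma\le4^d$.

Let $V_\rho$ be the volume of a ball of radius $\rho$, and let $\lambda=D/V_\rho$. Choose a cube $\Omega$, with side between $32d\rho/\eta$ and $64d\rho/\eta$, such that $N=\lambda\operatorname{vol}\Omega$ is an integer. Then $N\le\Delta^{Cd}$, and so $\log N\le Cd^2$. Let $\Lambda$ consist of $N$ independent uniform points in $\Omega$. Let $M$ be the set of those that have no other point of $\Lambda$ within distance $\Delta$.

Call $F$ a *patch* if

$$F=\big(\operatorname{conv}Y+\mathbb B(0,m)\big)\cap H\cap\mathbb B(z,\rho),$$

for some set $Y$ of at most $50^d$ points, some $m>0$, some hyperplane $H$ and some point $z$. Let $\mathcal C$ consist of the following sets:

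- balls, and balls with a closed halfspace removed;
- cylinders $F+[-a,a]v$, where $F$ is a patch and $v$ is a unit normal of $H$;
- shadows $\{y:\|y-x\|\le\rho,\ [x,y]\cap F\ne\emptyset\}$, where $F$ is a patch and $x\in\mathbb R^d$.

Each of these families is defined by an existential formula as above, with $q\le100^d$. So $\mathcal C$ has VC dimension at most $C_2^d$, where $C_2$ does not depend on $C_1$.

Each of the following events has probability at least $3/4$. We fix a realisation for which all three hold.

1. At most $\eta N$ points of $\Lambda$ lie within $4\rho$ of $\partial\Omega$. The expected fraction of such points is at most $\eta/4$.
2. $|\Lambda\setminus M|\le\eta N$. The expected fraction is at most $DC_1^{-d}=16^{-d}\le\eta/4$.
3. Every $A\in\mathcal C$ that lies in a ball of radius $3\rho$ satisfies
$$\big||\Lambda\cap A|-\lambda\operatorname{vol}(A\cap\Omega)\big|\le\theta D.\tag{8}$$

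For the third event, (6) and Sauer's lemma bound the deviation by $C\big(\sqrt{3^dD\,d^2C_2^d}+d^2C_2^d\big)$. This is at most $\theta D$ when $C_1$ is large.

### A.2 Many Pairs Are Separated Inside the Bulk

Fix a labelled tree and $1\le a\le m\le s$. Since $m\le\rho/\sqrt d$, there is an absolute constant $c_0>0$ such that any halfspace containing $\mathbb B(x,m)$ contains a fraction at least $1/2+c_0m/\sigma$ of the volume of $\mathbb B(x,\rho)$.

Put $c_1=c_0/(6C_1)$. Suppose that fewer than $c_1(m/s)|M|$ points of $M$ fail to be $4m$-safe. We shall derive (ii).

Call a point of $M$ *good* if it is $4m$-safe and is more than $4\rho$ from $\partial\Omega$. Let $G$ be the set of good points, and let $G_t$ consist of those in the cell of node $t$. Distinct good points lie in distinct leaves, and $|\Lambda\setminus G|\le(2\eta+c_1m/s)N$.

A *pair* will mean an ordered pair of distinct good points at distance at most $\rho$. By (8), the number of pairs is at least

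$$|G|\big((1-\theta)D-1\big)-2D|\Lambda\setminus G|\ge ND\,(1-8\eta-3c_1m/s).\tag{9}$$

Say that $x\in G_t$ is *exposed at $t$* if some closed halfspace $W\supset\mathbb B(x,m)$ contains at most $\eta D$ points of $G_t\cap\mathbb B(x,\rho)$. Every good point is exposed at its leaf, since $\eta D\ge1$. Let $\tau(x)$ be the first node on the path of $x$ at which it is exposed. Applying (8) to $\mathbb B(x,\rho)\setminus W$ gives

$$|G_{\tau(x)}\cap\mathbb B(x,\rho)|\le D\,(1/2-c_0m/\sigma+2\eta).\tag{10}$$

Call a pair $(x,y)$ *crossing* if $y\notin G_{\tau(x)}$ and $x\notin G_{\tau(y)}$. By (10), at most $2ND(1/2-c_0m/\sigma+2\eta)$ pairs are not crossing. Comparison with (9) shows that, for $s$ large, the number $n_\times$ of crossing pairs satisfies

$$n_\times\ge c_0NDm/\sigma.\tag{11}$$

If the paths of a crossing pair diverge at node $t$, then $\tau(x)$ and $\tau(y)$ both lie strictly below $t$. So neither point is exposed at $t$. Let $w(x,y)$ be the point where the segment $[x,y]$ meets $H_t$.

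### A.3 Crossing Pairs Force Small Margins

For $y\in\Lambda$ with margin at most $a$, let $\pi(y)$ be its orthogonal projection onto the first hyperplane on its path that is within distance $a$ of it. For $z\in\Omega$, define

$$\Pi(z)=\#\{\text{crossing pairs with }w(x,y)\in\mathbb B(z,\rho)\},\qquad U(z)=\#\{y:\pi(y)\in\mathbb B(z,\rho)\}.$$

We claim that

$$\Pi(z)\le\frac{\sigma D}a\,U(z)+\eta D^2.\tag{12}$$

Fix $z$, and let $\mathcal T$ be the set of nodes at which the pairs counted by $\Pi(z)$ diverge. Both members of each such pair lie in $\mathbb B(z,2\rho)$.

*There are few such nodes.* Let $(x,y)$ be one of these pairs, diverging at $t$. The closed side of $H_t$ that contains $x$ also contains $\mathbb B(x,m)$. As $x$ is not exposed at $t$, the corresponding child holds more than $\eta D$ points of $\Lambda\cap\mathbb B(z,3\rho)$. The same is true of $y$ and the other child.

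By (8) this ball holds at most $2\cdot3^dD$ points of $\Lambda$. The nodes whose cells hold more than $\eta D$ of them form a subtree with at most $2\cdot3^d/\eta$ leaves. Each $t\in\mathcal T$ is a branching node of this subtree, so $|\mathcal T|\le2\cdot24^d$.

*Each node has a patch.* For $t\in\mathcal T$, choose $Y_t\subset G_t\cap\mathbb B(z,3\rho)$ that meets every halfspace containing more than $\eta D$ points of $G_t\cap\mathbb B(z,3\rho)$. The net theorem allows $|Y_t|\le Cd^2\,24^d\le50^d$. Put $Q_t=\operatorname{conv}Y_t+\mathbb B(0,m)$.

If $x\in G_t\cap\mathbb B(z,2\rho)$ is not in $Q_t$, then some closed halfspace contains $\mathbb B(x,m)$ and misses $Y_t$. In that case $x$ is exposed at $t$. Consequently, every pair counted by $\Pi(z)$ that diverges at $t$ has both its members in the convex set $Q_t$. Its segment therefore meets the patch

$$F_t=Q_t\cap H_t\cap\mathbb B(z,\rho).$$

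Let $Z_t=F_t+[-a,a]v_t$. Every point of $Z_t$ is within $2m$ of $\operatorname{conv}Y_t$. Since $Y_t$ consists of good points, it follows that $Z_t\subset\Omega$, that $Z_t$ lies in the cell of $t$, and that $Z_t$ is more than $2m$ from every hyperplane above $t$.

For $y\in\Lambda\cap Z_t$, the node $t$ is thus the first on its path whose hyperplane is within distance $a$, and $\pi(y)\in F_t$. Writing $|F_t|$ for area, we obtain

$$\sum_{t\in\mathcal T}|\Lambda\cap Z_t|\le U(z),\qquad2a\lambda|F_t|\le|\Lambda\cap Z_t|+\theta D,\tag{13}$$

where the second inequality follows from (8).

*Counting segments through a patch.* Let $\Gamma$ be the set of $(x,y)\in\mathbb R^d\times\mathbb R^d$ such that $\|x-y\|\le\rho$ and $[x,y]$ meets $F_t$. This set is symmetric. Its sections $\Gamma_x$ are shadows, and are empty unless $x\in\mathbb B(z,2\rho)$. Applying (8) once in each coordinate gives

$$|\Gamma\cap\Lambda^2|\le\lambda\sum_{x\in\Lambda}\operatorname{vol}\Gamma_x+2^{d+1}\theta D^2=\lambda\int|\Lambda\cap\Gamma_y|\,dy+2^{d+1}\theta D^2\le\lambda^2\operatorname{vol}\Gamma+3\cdot2^d\theta D^2.$$

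Integrating first over $x$, with $\xi=y-x$ fixed, gives

$$\operatorname{vol}\Gamma=|F_t|\int_{\|\xi\|\le\rho}|\xi\cdot v_t|\,d\xi\le|F_t|V_\rho\,\sigma.$$

Together with (13), this yields

$$|\Gamma\cap\Lambda^2|\le\frac{\sigma D}a|\Lambda\cap Z_t|+(\sigma+3\cdot2^d)\theta D^2.$$

We now sum over $t\in\mathcal T$. The remainder terms total at most $8\cdot96^d\theta D^2\le\eta D^2$, which proves (12).

*Conclusion.* Let $n_a$ be the number of points of $\Lambda$ with margin at most $a$. Every ball $\mathbb B(w(x,y),\rho)$ lies in $\Omega$, and $\operatorname{vol}\Omega=NV_\rho/D$. Integrating (12) over $\Omega$ and dividing by $V_\rho$ therefore gives

$$n_\times\le\frac{\sigma D}a\,n_a+\eta ND.$$

By (11), $n_a\ge c_0amN/(2\sigma^2)$ for $s$ large. At most $\eta N=s^{-3}N$ of these points lie outside $M$, and (ii) follows. ∎

## Appendix B. Proof of Theorem 10

We first need a separated sample that represents even very small sets faithfully.

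**Lemma 11.** *Let $\nu$ be a probability measure on a Euclidean space, and suppose that $\nu(\mathbb B(x,\Delta))\le1/(8N)$ for every $x$ in its support. Let $\mathcal A$ be a finite family of Borel sets, and put $K=16\log(4|\mathcal A|)$. There is a $\Delta$-separated subset $M$ of the support, with $|M|\le N$, such that for every $A\in\mathcal A$,*

$$|M\cap A|\le2N\nu(A)+K,\qquad\text{and}\qquad|M\cap A|\ge N\nu(A)/4\ \text{ if }N\nu(A)\ge K.$$

**Proof.** Draw $x_1,\dots,x_N$ independently from $\nu$, and keep $x_i$ if no earlier point is within $\Delta$ of it. Fix $A$, and let $p=\nu(A)$. By Chernoff's bound, the upper estimate fails with probability at most $e^{-K}$.

The variables $W_i=8N\nu(A\cap\mathbb B(x_i,\Delta))$ are independent, lie in $[0,1]$, and have mean at most $p$. Hence

$$\Pr\Big(\sum_iW_i\ge4Np\Big)\le e^{(e-1)Np-4Np}\le e^{-2Np}.$$

As long as the partial sum of the $W_i$ is below $4Np$, the balls around the points drawn so far cover at most half of the mass of $A$. The next point then falls in $A$ and is kept with conditional probability at least $p/2$. By comparison with a binomial variable, $\Pr(|M\cap A|<Np/4)\le e^{-2Np}+e^{-Np/16}$. A union bound over $\mathcal A$ completes the proof. ∎

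**Proof of Theorem 10.** Let $q$ be large and let $a=10^{-4}$. We work in the space of Hermitian $q\times q$ matrices with inner product $\operatorname{tr}(AB)$, which has real dimension $q^2$. Let $\nu$ be the law of $aq\,zz^*$, where $z$ is uniform on the unit sphere of $\mathbb C^q$. This measure has three properties.

First, let $\|A\|=1$, with eigenvalues $\lambda_i$. Then $aq\,z^*Az$ has the law of $aq\sum_i\lambda_iw_i$, where $w$ is uniform on the simplex. It is therefore log-concave, with variance at most $a^2$. Unless it is constant, its density is at least

$$\frac{\min\{F,1-F\}}{\sqrt3\,a},\tag{14}$$

where $F$ is its distribution function (Bobkov, 1999, Proposition 4.1).

Second, fix $z$, let $z'$ be uniform, and put $\upsilon=1-|z^*z'|^2$. Then $\Pr(\upsilon\le t)=t^{q-1}$ for $0\le t\le1$. The two corresponding matrices are at squared distance $2a^2q^2\upsilon$.

Third, up to a phase we can write $z'=\sqrt{1-\upsilon}\,z+\sqrt\upsilon\,w$, where $w$ is a uniform unit vector orthogonal to $z$ and independent of $\upsilon$. The cross term in $z'^*Az'$ changes sign with $w$. Hence, for $\|A\|=1$,

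$$\Pr\big(z'^*Az'\ge z^*Az-2t\big)\ge t^{q-1}/2.\tag{15}$$

Set $\Delta^2=(2/e)a^2q^{3/2}$ and $N=\lfloor(e\sqrt q)^{q-1}/8\rfloor$. By the second property, the hypothesis of Lemma 11 holds.

Consider the affine functions $f(x)=\operatorname{tr}(Ax)-b$ with $\|A\|=1$ and $|b|\le aq$. Choose a family $\mathcal G$ of at most $e^{Cq^2\log q}$ such functions, closed under negation, so that every $f$ is within $0.01$ of some $g\in\mathcal G$ on the support of $\nu$. Apply Lemma 11 to the whole space together with the sets

$$\{|g|>0.19\},\quad\{g>-0.02\},\quad\{-0.05\le g\le-0.02\},\quad\{g\ge-0.01-2a\sqrt q\},\qquad g\in\mathcal G.$$

Then $K\le Cq^2\log q$, and $k=|M|$ lies in $[N/4,N]$. Thus $\log k$ is of order $q\log q$, and $\Delta\ge c(\log k/\log\log k)^{3/4}$. We take the clusters $N(y,I)$, $y\in M$.

Let $H=\{f=0\}$. If $|b|>aq$, all the means are on one side and $\mathrm S(H)=0$. Otherwise let $g$ approximate $f$, with signs chosen so that $\bar g=\int g\,d\nu\le0$. Put $p=\nu(g>-0.02)$, and let $n_+$ be the number of means with $f\ge0$. We have

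$$k\,\mathrm E(H)=\sum_{y\in M}\Phi(-|f(y)|),\qquad k\,\mathrm S(H)\le n_+\le2Np+K.$$

It suffices to show that $\mathrm E(H)\ge\mathrm S(H)$, and we distinguish three cases.

*Case 1: $\bar g\ge-0.1$.* Chebyshev's inequality gives $\nu(|g|>0.19)\le0.01$. So at least $4k/5$ means have $|f|\le0.2$, and $\mathrm E(H)\ge0.8\,\Phi(-0.2)>1/3$. Since $2\mathrm S(H)+\mathrm E(H)\le1$, we have $\mathrm S(H)<1/3$.

*Case 2: $\bar g<-0.1$ and $Np\ge K$.* Here $g$ is not constant, and Chebyshev's inequality gives $\nu(g\ge-0.05)\le1/2$. By (14),

$$\nu(-0.05\le g\le-0.02)\ge\frac{0.03\,p}{\sqrt3\,a}\ge32p.$$

So at least $8Np$ means have $|f|\le0.06$. Hence $k\,\mathrm E(H)\ge8Np\,\Phi(-0.06)\ge3Np\ge k\,\mathrm S(H)$.

*Case 3: $\bar g<-0.1$ and $Np<K$.* Now $n_+\le3K$, and we may assume that $n_+\ge1$. Some mean then has $g\ge-0.01$. Applying (15) at this mean, with $t=q^{-1/2}$, gives

$$N\nu\big(g\ge-0.01-2a\sqrt q\big)\ge\tfrac12Nq^{-(q-1)/2}\ge e^{q-1}/32\ge K.$$

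Therefore at least $e^{q-1}/128-3K$ means satisfy $-0.02-2a\sqrt q\le f<0$. For $q$ large,

$$k\,\mathrm E(H)\ge\big(e^{q-1}/128-3K\big)\,\Phi(-0.02-2a\sqrt q)\ge e^{q/2}\ge3K\ge k\,\mathrm S(H).\qquad∎$$
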